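\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}

\title{Minimax estimation of a stable Gaussian autoregression\\
from multiple series barely longer than its lag}
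\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-sample theory for autoregressions of lag $L$ usually counts regression
equations, and it asks for at least $L$ of them unless the coefficients are
sparse. This count can be far too pessimistic when several series come from
one process. Consider $M$ independent series of length $n=L+T$, $T\ge1$, from a
stable Gaussian autoregression whose reverse characteristic polynomial varies
in modulus by a factor of at most $\kappa\ge2$ on the unit circle. For
$M\ge C\kappa\log^7(2nM)$, we prove that the minimax relative excess error of
one-step prediction is
\[
\frac{\kappa}{M}\,\log\Bigl(1+\frac{L}{\kappa T}\Bigr)
\]
up to absolute constants. No sparsity is assumed. The rate is attained by
logarithmically many weighted least-squares programs, and the fitted model is
always stable. The same programs estimate the covariance matrix in relative
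operator norm. They also recover any lag below $n$ whose coefficient exceeds an
explicit threshold. For series of arbitrary lengths and fixed $\kappa$, the
minimax rate is $\sum_{j\le L}1/N_j$ whenever this sum is at most
$\log^{-3}(2L)$, where $N_j$ counts the observed pairs at distance $j$.
\end{abstract}

\noindent\emph{MSC subject classifications:} Primary 62M10, 62C20; secondary 47B35.\\
\emph{Keywords:} autoregressive process, stability, sample complexity, minimax
rate, Toeplitz covariance, lag selection.

\section{Introduction}\label{sec:intro}

Repeated trials in brain imaging, radar pulses and rotating panels all deliver
a process as many short records. The dependence in such a process may reach
over almost the whole length of a record. An autoregression of lag $L$ then has
many parameters, while a record of length $n_m$ supplies only $n_m-L$ regression
equations. Two questions arise. How much do such records tell us about the
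coefficients and the lag? And can this information be turned into a stable
model by convex programming?

The non-asymptotic literature treats autoregression as a regression problem.
For sparse coefficients, LASSO-type estimators were analysed by \citet{NR},
\citet{BM} and \citet{Kaz}, and \citet{Nich} built lag selection into the penalty.
\citet{CLS} extended the last approach to $M$ series of different lengths. They
assumed $\epsilon$-stability, a two-sided bound on the reverse characteristic
polynomial. They expressed their guarantees through the number
$D=\sum_m(n_m-L)$ of \emph{post-samples}, and they proved that the fitted model
is stable with high probability. One of their two scenarios is that all series
are realizations of a single process, and this is the scenario studied here.
Without sparsity, the known rates for regression from many trajectories are,
up to logarithms, the number of parameters divided by the number of equations
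\citep{TFS,YEF}. In our setting this is $L/D$.

A regression uses the first $L$ values of each series only as covariates. By
stationarity, however, their covariance matrix is Toeplitz, and it is determined
by the unknown parameters. The benefit of the Toeplitz constraint has long been
observed in array processing \citep{BLW,Fuh}. Weighted least squares is
asymptotically efficient under this constraint when the dimension is fixed
\citep{And,OSR}. In high dimensions, \citet{ELMM} showed that polylogarithmically
many vectors suffice to estimate a Toeplitz covariance with an error that is
small compared with its largest eigenvalue. Prediction is more demanding,
because it depends on the small eigenvalues as well.

We determine the minimax prediction error as a function of the number of series,
their length, the lag and the stability margin. The margin is measured by the
ratio $\kappa$ of the largest to the smallest modulus of the reverse
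characteristic polynomial on the unit circle. Thus $\kappa^2$ is the dynamic
range of the spectral density.

\paragraph{Current limitations and our contributions}
All statements below concern independent series from one centred stationary
Gaussian autoregression. For series of a common length $n=L+T$ we put
$\ell=\log(2nM)$.

\begin{itemize}
\item[L1] The rate $L/D$ is useless when $D<L$. If every series supplies one
equation, it asks for at least $L$ series.

\item[C1] For $M\ge C\kappa\ell^7$, the minimax excess prediction error is
$(\kappa/M)\log(1+L/(\kappa T))$ up to absolute constants
(Theorem~\ref{thm:main}). There is a transition at $\kappa T=L$. Above it, the
regression rate $L/D$ is optimal. Below it, the lag enters only through a
logarithm. For $T=1$ and fixed $\kappa$, the error is of order $(\log L)/M$
rather than $L/M$.

\item[L2] Existing bounds contain high powers of the stability margin. For
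example, the covariance matrix can have condition number close to $\kappa^2$.
Converting the bound of \citet{ELMM} into a relative error bound therefore takes
about $\kappa^4$ series, up to logarithms.

\item[C2] We obtain relative error $O(\ell^3\sqrt{\kappa/M})$ in operator norm
once $M\ge C\kappa\ell^7$. The cost of the margin is thus the square root of the
dynamic range. The lower bound in C1 shows that prediction must pay this cost
whenever $\kappa T\le L$.

\item[L3] In \citet{CLS} the shortest series caps the lag, through a condition of
the form $n_{\min}\gtrsim\epsilon^{-8}L\log(ML)$. Their stability guarantee needs
$D$ to be at least of order $ML_0^2L^3$, where $L_0$ is the true lag.

\item[C3] Our fitted models are stable for every data set. Under the condition
in C1, we recover any lag $L_0\le n-1$ whose coefficient is larger in modulus
than a constant times $\ell/\sqrt{M(n-L_0)}+\kappa\ell^6/M$. We also treat
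arbitrary lengths, including series shorter than the lag. For fixed $\kappa$,
one convex program then has error $O(\sum_{j\le L}1/N_j)$, where
$N_j=\sum_m(n_m-j)_+$. This is optimal whenever the sum is at most
$\log^{-3}(2L)$ (Theorem~\ref{thm:lengths}).
\end{itemize}

The upper bound for fixed $\kappa$ is elementary. The main work lies in the
sharp dependence on $\kappa$. In a long series, a product of two filtered values
can be averaged over time shifts. In a short series there is no room to shift.
We replace time shifts by a partition of the frequency axis, and we show that
this is possible for all filters in a subspace of small codimension
(Lemma~\ref{lem:local}). The cost is governed by a Christoffel function inside the
unit disk, which we bound with the minimum-modulus device of \citet{AD}. The
matrices that arise are the truncated Toeplitz operators of \citet{Sar}, although
we need none of their theory. The estimator combines the weighted least-squares
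step of \citet{And} with a ridge term that is halved in each round. Such
recursive preconditioning is familiar from \citet{KLMMS} and \citet{KLSU}.

\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:model} describes the
model and the estimators and states the two main theorems.
Section~\ref{sec:guar} controls the effective noise and derives the upper and
lower bounds. Section~\ref{sec:alg} discusses computation, and
Section~\ref{sec:concl} lists what remains open. The appendices contain the
longer proofs and the known results (K1)--(K4) that we use.

\section{Preliminaries}\label{sec:prelim}

\subsection{General notations}
\begin{itemize}
\item The letters $c,C$ denote positive absolute constants that may change from
line to line. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and, in proofs,
$O(\cdot)$ hide absolute constants only.
\item Integrals are over the unit circle, with respect to normalized arc length.
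For $|\lambda|<1$, the Poisson kernel is
$P_\lambda(z)=(1-|\lambda|^2)/|1-\bar\lambda z|^2$.
\item $\cP_n$ is the space of complex polynomials of degree less than $n$,
identified with $\mathbb C^n$. We write $\|u\|_2$ for the Euclidean norm and
$\|u\|_\infty$ for the maximum modulus on the circle. The real span of
$z,\dots,z^j$ is $\cE_j$.
\item For a real symmetric matrix $H$ we put $H(u,v)=v^*Hu$. For $W\succ0$ we put
$\|u\|_W^2=W(u,u)$ and $\|H\|_{F,W}=\|W^{-1/2}HW^{-1/2}\|_F$.
\item $\cT_n$ is the space of real symmetric $n\times n$ Toeplitz matrices. For
$H\in\cT_n$, the number $H(u,v)$ is a linear functional of the function $u\bar v$
on the circle.
\item A \emph{weight} is a function $w$ on the circle that is bounded, is bounded
below by a positive number, and satisfies $w(\bar z)=w(z)$. It defines
$\Gamma(w)\in\cT_n$ by $\Gamma(w)(u,v)=\int u\bar v\,w$. In subscripts we write
$w$ for $\Gamma(w)$.
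\end{itemize}

\subsection{Notations for autoregressive processes}
A real polynomial $a(z)=1+a_1z+\dots+a_Lz^L$ is \emph{stable} if it has no zero in
the closed unit disk. It is then the reverse characteristic polynomial of the
stationary process
\begin{equation}\label{eq:ar}
X_t+a_1X_{t-1}+\dots+a_LX_{t-L}=U_t,\qquad U_t\ \text{i.i.d.}\ N(0,\sigma^2).
\end{equation}
The true lag is $L_0=\deg a$. The covariance matrix of $n$ consecutive values is
$\Gamma=\Gamma(f)$, where $f=\sigma^2/|a|^2$.

\begin{definition}[Stability classes]
Let $\alpha_-$ and $\alpha_+$ be the minimum and the maximum of $|a|$ on the unit
circle. For $\kappa\ge2$, the class $\cA_L(\kappa)$ consists of the stable
polynomials of degree at most $L$ with $\alpha_+\le\kappa\alpha_-$.
\end{definition}

By the maximum principle, $\alpha_-\le|a|\le\alpha_+$ on the closed disk. Since
$a(0)=1$, we have $\kappa^{-1}\le\alpha_-\le1\le\alpha_+\le\kappa$. \citet{CLS}
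call $a$ \emph{$\epsilon$-stable} if $\epsilon\le\alpha_-$ and
$\alpha_+\le\epsilon^{-1}$. For $\epsilon\le1/2$, their class lies between
$\cA_L(\epsilon^{-1})$ and $\cA_L(\epsilon^{-2})$.

\begin{definition}[Yule--Walker polynomial]
Let $G\in\cT_n$ be positive definite and $j<n$. The Yule--Walker polynomial of
order $j$ minimizes $G(u,u)$ over $u\in1+\cE_j$.
\end{definition}

\section{Statistical Model and Estimator}\label{sec:model}

\subsection{Statistical Model}
We observe $M$ independent series $x^1,\dots,x^M$. The series $x^m$ consists of
$n_m$ consecutive values of the stationary process \eqref{eq:ar}. Both
$a\in\cA_L(\kappa)$ and $\sigma>0$ are unknown, and $L\ge1$. We put
\[
N_j=\sum_{m=1}^M(n_m-j)_+,\qquad D=N_L,
\]
and assume $D\ge1$. A polynomial $\hat a\in1+\cE_L$ defines a one-step predictor.
On a fresh copy of the process, its excess mean squared error divided by
$\sigma^2$ is
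\[
R(\hat a,a)=\int\frac{|\hat a-a|^2}{|a|^2}.
\]
The minimax risk is
\[
\cR=\inf_{\hat a}\ \sup_{a\in\cA_L(\kappa),\ \sigma>0}\E\,R(\hat a,a).
\]
The infimum is over all estimators with values in $1+\cE_L$, stable or not.

\subsection{Estimation Pipeline}
Suppose first that all series have the length $n=L+T$, where $T\ge1$. For a batch
of series, let $S$ be the average of $xx^\top$ over the batch. Given $W\succ0$,
consider the convex quadratic program
\begin{equation}\label{eq:wls}
\Pi_W(S)=\operatorname*{argmin}_{G\in\cT_n}\|S-G\|_{F,W}^2 .
\end{equation}
Its solution is unbiased for $\Gamma$, whatever $W$ is. The ideal weight is
$\Gamma$ itself, and the pipeline approaches it in stages.

\begin{algo}[Estimation pipeline]\label{alg:main}
The input is the $M$ series and the lag bound $L<n$.
\begin{enumerate}
\item Put $J=\lceil\log_2(3nM^2)\rceil$. Form $J+1$ disjoint batches of
$\lfloor M/(2J+2)\rfloor$ series each, with matrices $S_0,\dots,S_J$. Let $S_*$ be
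the matrix of the remaining series.
\item Put $s_0=2\tr S_0$ and $W_0=2s_0I$. For $k=1,\dots,J$ put
\[
s_k=s_{k-1}/2,\qquad W_k=2\bigl(\Pi_{W_{k-1}}(S_k)+s_kI\bigr).
\]
\item Put $\hat\Gamma=\Pi_{W_J}(S_*)$. Let $\hat a^{(j)}$ be its Yule--Walker
polynomial of order $j$.
\item Return $\hat a=\hat a^{(L)}$ if $\|\hat a^{(L)}\|_2\le2M^2$, and $\hat a=1$
otherwise.
\end{enumerate}
If a batch is empty, or if some $W_k$ or $\hat\Gamma$ is not positive definite,
set $\hat a$ and all $\hat a^{(j)}$ equal to $1$.
\end{algo}

The pipeline uses neither $\kappa$ nor $\sigma$. To select the lag we do use
$\kappa$. With $\ell=\log(2nM)$ and a sufficiently large absolute constant $C_1$,
put
\begin{equation}\label{eq:lag}
t_j=C_1\Bigl(\frac{\ell}{\sqrt{M(n-j)}}+\frac{\kappa\ell^6}{M}\Bigr),\qquad
\hat L_0=\max\bigl\{1\le j<n:\ |\hat a^{(j)}_j|>t_j\bigr\},
\end{equation}
where $\max\emptyset=0$. Neither $\hat\Gamma$ nor $\hat L_0$ depends on $L$.

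\begin{theorem}[Main Theorem]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let
$\kappa\ge2$, let all series have length $n=L+T$ with $T\ge1$, and suppose that
\begin{equation}\label{eq:burn}
M\ge C_0\,\kappa\,\ell^7,\qquad \ell=\log(2nM).
\end{equation}
\begin{enumerate}
\item The minimax risk and the risk of Algorithm~\ref{alg:main} satisfy
\[
\cR\ \asymp\ \sup_{a\in\cA_L(\kappa),\ \sigma>0}\E\,R(\hat a,a)\ \asymp\
\frac\kappa M\log\Bigl(1+\frac{L}{\kappa T}\Bigr).
\]
\item For every $a\in\cA_L(\kappa)$, with probability at least $1-e^{-8\ell}$,
\[
(1-\eta)\Gamma\preceq\hat\Gamma\preceq(1+\eta)\Gamma,\qquad
\eta=C\ell^3\sqrt{\kappa/M}\le\tfrac12 .
\]
\item For every $a\in\cA_L(\kappa)$, with probability at least $1-2e^{-8\ell}$, we
have $\hat L_0\le L_0$, with equality if $|a_{L_0}|>2t_{L_0}$.
\item The polynomial $\hat a$ is stable for every data set.
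\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 is Theorem~\ref{thm:cov} and part 3 is Theorem~\ref{thm:lag}. Part 4 and the
upper bound in part 1 are Theorem~\ref{thm:pred}. For the lower bound, insert
$N_j=M(n-j)$ into Theorem~\ref{thm:lower}. The sum there becomes
\[
\frac\kappa M\sum_{i=0}^{L-1}\frac1{\kappa T+T+i}\ \asymp\
\frac\kappa M\log\Bigl(1+\frac L{\kappa T}\Bigr).
\]
By \eqref{eq:burn}, this is at most a constant times $\kappa/\log^3(2L)$.
\end{proof}

For arbitrary lengths we use a simpler estimator, which takes $\kappa$ as an
input. For $0\le j\le L$ let
\[
\hat\gamma_j=\hat\gamma_{-j}=\frac1{N_j}\sum_m\ \sum_{t\le n_m-j}x^m_tx^m_{t+j}.
\]
Let $\tilde\gamma$ solve the following convex program over symmetric sequences
$g$:
\begin{equation}\label{eq:sdp}
\text{minimize}\quad\sum_{|j|\le L}(g_j-\hat\gamma_j)^2\qquad
\text{subject to}\quad(g_{j-k})_{0\le j,k\le L}\succeq\kappa^{-2}g_0I .
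\end{equation}
Let $\tilde a$ be the Yule--Walker polynomial of order $L$ of
$(\tilde\gamma_{j-k})$. If $\tilde\gamma_0=0$, put $\tilde a=1$.

\begin{theorem}[Arbitrary lengths]\label{thm:lengths}
Let $\kappa\ge2$, and let $M$ and $n_1,\dots,n_M$ be arbitrary with $D\ge1$. The
polynomial $\tilde a$ is stable for every data set, and
\[
\min\Bigl\{\sum_{j=1}^L\frac1{N_j},\ \frac1{\log^3(2L)}\Bigr\}\ \lesssim\ \cR\ \le\
\sup_{a\in\cA_L(\kappa),\ \sigma>0}\E\,R(\tilde a,a)\ \lesssim\
\kappa^{10}\sum_{j=1}^L\frac1{N_j}.
\]
\end{theorem}

The proof is in Section~\ref{sec:lengths}. For fixed $\kappa$ and a fixed target
error, the theorem shows that $O(\log(2L))$ series of length $L+1$ are enough.

\section{Statistical Guarantees}\label{sec:guar}

The estimators of $a$ are unchanged when the data are rescaled, and $\hat\Gamma$
is rescaled accordingly. We may therefore take $\sigma=1$ in all upper bounds, so
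that $f=|a|^{-2}$ and $R(\hat a,a)=\|\hat a-a\|_f^2$. Up to
Section~\ref{sec:lagsel}, all series have length $n=L+T$ and $a\in\cA_L(\kappa)$.

\begin{definition}[Effective noise]
Let $W\succ0$ and let $H_1,\dots,H_n$ be an orthonormal basis of
$(\cT_n,\|\cdot\|_{F,W})$. Put $B_i=W^{-1/2}H_iW^{-1/2}$ and
\[
q_W(u,v)=\sum_i|H_i(u,v)|^2,\qquad \nu(W)=\Bigl\|\sum_iB_i^2\Bigr\|_\op .
\]
\end{definition}

These quantities do not depend on the basis. They govern the error of the
program \eqref{eq:wls}.

\begin{lemma}[Error of one program]\label{lem:noise}
Let $S$ be computed from $M'$ series, let $W\succeq\Gamma$ be deterministic, and
put $H=\Pi_W(S)-\Gamma$.
\begin{enumerate}
\item[(a)] For real $u,v$, the variable $H(u,v)$ is a centred Gaussian quadratic
form with variance at most $2q_W(u,v)/M'$.
\item[(b)] If $M'\ge\nu(W)$ and $t\ge\log(2nM')$, then with probability at least
$1-e^{-t}$,
\[
\|W^{-1/2}HW^{-1/2}\|_\op\le Ct\sqrt{\nu(W)/M'} .
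\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:noise}. For fixed $u$, we regard $q_W(u,\cdot)$
as a positive semidefinite Hermitian form. Its eigenvalues and its trace are
taken with respect to $\|\cdot\|_W$.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] Let $w$ be a weight. If $u\bar v=\sum_ku_k\bar v_k$ on the circle, with
all polynomials in $\cP_n$, then
\[
q_w(u,v)\le\iint\Bigl|\sum_ku_k(z)\overline{v_k(\zeta)}\Bigr|^2w(z)\,w(\zeta).
\]
In particular $q_w(u,v)\le\|u\|_w^2\|v\|_w^2$.
\item[(b)] $\nu(W)$ is the maximum of the trace of $q_W(u,\cdot)$ over
$\|u\|_W=1$.
\item[(c)] If $W\preceq W'\preceq rW$, then $q_{W'}\le r^2q_W$ and
$\nu(W')\le r^2\nu(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $W=\Gamma(w)$ and $Q=\sum_kW^{1/2}u_kv_k^*W^{1/2}$. Since $H_i$ is Toeplitz,
$H_i(u,v)=\sum_kH_i(u_k,v_k)=\tr(B_iQ)$. Bessel's inequality gives
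$q_w(u,v)\le\|Q\|_F^2$, and $\|Q\|_F^2$ is the double integral.

(b) The trace equals $\sum_i\|B_iW^{1/2}u\|_2^2$.

(c) For a real linear functional $\Lambda$ on $\cT_n$, the sum
$\sum_i\Lambda(H_i)^2$ is its squared dual norm. We have
$\|H\|_{F,W}\le r\|H\|_{F,W'}$. Applying this to the real and imaginary parts of
$H\mapsto H(u,v)$ gives the first claim. The second follows from (b), because
$\|\cdot\|_{W'}\ge\|\cdot\|_W$.
\end{proof}

\subsection{Control of the Effective Noise}

By Lemma~\ref{lem:basic}(a), we should write $u\bar v$ as a sum of many products
that overlap little. The following property measures the cost of doing so.

\begin{definition}[Thickness]
Let $\frac12\le|\lambda|<1$ and $G_w(\lambda)=\exp\int P_\lambda\log w$. For
$K\ge1$, a weight $w$ is \emph{$K$-thick at $\lambda$} if some $p\in\cP_{n-1}$
satisfies
\[
p(\lambda)=1,\qquad\|p\|_w^2\le K\,(1-|\lambda|)\,G_w(\lambda).
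\]
\end{definition}

Without the restriction on the degree, Szeg\H o's theorem gives the infimum
$(1-|\lambda|^2)G_w(\lambda)$ for $\|p\|_w^2$. So $K$ is the loss caused by the
finite length of the series. Comparison with a constant weight gives
$K\lesssim\kappa^2$. The next lemma, proved in Appendix~\ref{app:thick}, improves
this to $\kappa$.

\begin{lemma}[Autoregressive spectra are thick]\label{lem:thick}
Let $\delta=1-|\lambda|\le\frac12$. There is an absolute constant $C_2\ge1$ such
that:
\begin{enumerate}
\item[(a)] if $\delta\ge1/n$, then $f$ is $C\kappa$-thick at $\lambda$;
\item[(b)] if $\delta\ge C_2\log(2\kappa)/n$, then $f+s$ is $C\kappa$-thick at
$\lambda$ for every $s\ge0$.
\end{enumerate}
\end{lemma}

For an arc $I$ with midpoint $\zeta_I$ and normalized length $\delta_I\le\frac12$,
put
\[
\lambda_I=(1-\delta_I)\zeta_I,\qquad g_I(z)=\frac{\delta_I}{|z-\lambda_I|}
\quad(|z|=1).
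\]
We have $|z-\lambda_I|^2=\delta_I^2+(1-\delta_I)|z-\zeta_I|^2$. Hence $g_I\le1$
everywhere and $g_I\ge(1+\pi)^{-1}$ on $I$. If $I$ and $I'$ range over a partition
of the circle into equal arcs, then
\begin{equation}\label{eq:sums}
\sup_z\sum_Ig_I(z)^2\le C,\qquad \max_I\sum_{I'}\sup_{z\in I'}g_I(z)^2\le C .
\end{equation}

\begin{lemma}[Localization in frequency]\label{lem:local}
Let $\cI$ be a finite partition of the circle into arcs of normalized length at
most $\frac12$. Suppose that $w$ is $K$-thick at every $\lambda_I$. Then there is
a subspace $V\subset\cP_n$ of codimension at most $4|\cI|$ such that, for all
$u\in\cP_n$ and $v\in V$,
\[
q_w(u,v)\lesssim K\int|v|^2\Bigl(\sum_{I\in\cI}\mu_I^{1/2}g_I^3\Bigr)^2w,
\qquad\mu_I=\int g_I^2|u|^2w .
\]
\end{lemma}

\begin{proof}
On the circle,
\[
g_I^2=\frac{\delta_I^2\,z}{(1-\bar\lambda_Iz)(z-\lambda_I)} .
\]
Let $V_0$ consist of the elements of $\cP_n$ that are divisible by
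$\prod_I(1-\bar\lambda_Iz)^2(z-\lambda_I)^2$. For $v_0\in V_0$, the three functions
\[
g_I^4v_0,\qquad v_I'=\frac{\delta_I\,g_I^2v_0}{1-\bar\lambda_Iz},\qquad
v_I''=\frac{\delta_I\,g_I^2v_0}{z-\lambda_I}
\]
belong to $\cP_n$, and $|v_I'|=|v_I''|=g_I^3|v_0|$ on the circle. Put
$\Omega=\sum_Ig_I^4\ge(1+\pi)^{-4}$ and $V=\Omega V_0\subset\cP_n$. Then
$\dim V=\dim V_0\ge n-4|\cI|$.

Fix $I$, and drop the index from $\lambda_I$ and $\delta_I$. Let $p$ be the
polynomial from the definition of thickness, and put
\[
p_I=\frac{u(\lambda)}{1-|\lambda|^2}\,p,\qquad
r_I=\frac{u-(1-\bar\lambda z)p_I}{z-\lambda}.
\]
The numerator of $r_I$ lies in $\cP_n$ and vanishes at $\lambda$, so
$r_I\in\cP_n$. Subharmonicity of $\log|u|$ and Jensen's inequality give
$|u(\lambda)|^2G_w(\lambda)\le\int P_\lambda|u|^2w$. Also
$\delta P_\lambda\le2g_I^2$. Therefore
\[
\delta^2\|p_I\|_w^2\le K\delta\,|u(\lambda)|^2G_w(\lambda)\le2K\mu_I .
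\]
On the circle $\delta|r_I|\le g_I|u|+\delta|p_I|$, so
$\delta^2\|r_I\|_w^2\lesssim K\mu_I$ as well.

Multiply the identity $u=(1-\bar\lambda_Iz)p_I+(z-\lambda_I)r_I$ by
$g_I^4\bar v_0$ and sum over $I$. For $v=\Omega v_0$ this gives
\[
u\bar v=\sum_I\Bigl((\delta_Ip_I)\,\overline{v_I'}+(\delta_Ir_I)\,\overline{v_I''}\Bigr).
\]
Insert this representation into Lemma~\ref{lem:basic}(a). For fixed $\zeta$, the
triangle inequality bounds the $L^2(w)$ norm in $z$ by
$CK^{1/2}|v_0(\zeta)|\sum_I\mu_I^{1/2}g_I(\zeta)^3$. Finally $|v_0|\lesssim|v|$.
\end{proof}

We apply the lemma twice. In the direction of the true polynomial it loses no
logarithm.

\begin{proposition}[Noise in the direction of $a$]\label{prop:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] If $L_0\le j<n$ and $\deg v\le j$, then $q_f(a,v)\le\|v\|_f^2/(n-j)$.
\item[(b)] If $v_1,\dots,v_L$ is an orthonormal basis of $(\cE_L,\|\cdot\|_f)$, then
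\[
\sum_{k=1}^Lq_f(a,v_k)\lesssim\kappa\log\Bigl(1+\frac L{\kappa T}\Bigr).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $a\bar v=(n-j)^{-1}\sum_{t=0}^{n-j-1}(z^ta)\overline{(z^tv)}$. The
polynomials $z^ta$ are orthonormal in $L^2(f)$, and $\|z^tv\|_f=\|v\|_f$. Apply
Lemma~\ref{lem:basic}(a).

(b) Partition the circle into $\tau$ equal arcs, where $2\le\tau\le n$. For $u=a$
and $w=f$ we have $\mu_I=\int g_I^2\le1/\tau$. Lemmas~\ref{lem:thick}(a)
and~\ref{lem:local} and the bound \eqref{eq:sums} give
$q_f(a,v)\lesssim(\kappa/\tau)\|v\|_f^2$ on a subspace of codimension at most
$4\tau$. By the min--max principle, the $k$th largest eigenvalue of $q_f(a,\cdot)$
is at most $C\kappa/k$. Here we take $\tau=\lfloor(k-1)/4\rfloor$ for $k\ge9$, and
we use the trivial bound $1$ for $k\le8$. The same bound holds after restriction
to the complex span of $\cE_L$. There, by (a), every eigenvalue is also at most
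$1/T$. The sum is thus at most a constant times
\[
\sum_{k=1}^L\min\Bigl\{\frac1T,\frac\kappa k\Bigr\}
\le\sum_{k=1}^L\frac{2\kappa}{\kappa T+k}
\le2\kappa\log\Bigl(1+\frac L{\kappa T}\Bigr).\qedhere
\]
\end{proof}

For a general $u$, the partition has to be adapted to the measure $|u|^2w$. This
costs some logarithms. The proof is in Appendix~\ref{app:uniform}.

\begin{proposition}[Noise in all directions]\label{prop:uniform}
For every $s\ge0$, we have $\nu(\Gamma+sI)\lesssim\kappa\log^4(2n\kappa)$.
\end{proposition}

\subsection{Estimation error of the covariance matrix}

\begin{theorem}[Relative error]\label{thm:cov}
Assume \eqref{eq:burn}. With probability at least $1-e^{-8\ell}$,
\begin{equation}\label{eq:good}
\Gamma\preceq W_J\preceq6\Gamma,\qquad
\|\Gamma^{-1/2}(\hat\Gamma-\Gamma)\Gamma^{-1/2}\|_\op\le\eta
=C\ell^3\sqrt{\kappa/M}\le\tfrac12 ,
\end{equation}
and all the matrices $W_k$ are positive definite.
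\end{theorem}

\begin{proof}
By \eqref{eq:burn}, $\kappa\le M$, and each small batch has size
$M'\gtrsim M/\ell\ge C_0\kappa\ell^6$. We use $J+2\le e^{2\ell}$ events, each of
which fails with probability at most $e^{-10\ell}$ given the earlier batches.

The variable $\tr S_0$ has mean $\tr\Gamma$ and variance at most
$2(\tr\Gamma)^2/M'$. By (K4) we may assume that $\tr\Gamma\le s_0\le3\tr\Gamma$.
Then
\begin{equation}\label{eq:inv}
\Gamma+s_kI\preceq W_k\preceq3(\Gamma+s_kI)
\end{equation}
holds for $k=0$. Suppose that it holds for $k-1$. Proposition~\ref{prop:uniform}
and Lemma~\ref{lem:basic}(c) give $\nu(W_{k-1})\lesssim\kappa\ell^4$. Condition on
the earlier batches and apply Lemma~\ref{lem:noise}(b) with $t=10\ell$. If $C_0$
is large enough, we obtain
\[
\pm\bigl(\Pi_{W_{k-1}}(S_k)-\Gamma\bigr)\preceq\tfrac1{12}W_{k-1}
\preceq\tfrac12(\Gamma+s_kI).
\]
This proves \eqref{eq:inv} for $k$.

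The condition number of $\Gamma$ is at most $\kappa^2$. Hence
$s_J\le2^{-J}\,3n\kappa^2\lambda_{\min}(\Gamma)\le\lambda_{\min}(\Gamma)$, and
$\Gamma\preceq W_J\preceq6\Gamma$. Finally, apply Lemma~\ref{lem:noise}(b) to the
last batch, which has at least $M/2$ series.
\end{proof}

\begin{remark}
The autoregressive form of $f$ enters this proof only through
Lemma~\ref{lem:thick}(b). Let $f$ be any weight with $\sup f\le K\inf f$, where
$K\ge2$. The last paragraph of Appendix~\ref{app:thick} shows that $f+s$ is then
$CK$-thick. So Theorem~\ref{thm:cov} holds for every such stationary Gaussian
process, with $K$ in place of $\kappa$.
\end{remark}

\subsection{Prediction error and stability of the estimated model}

\begin{theorem}[Prediction and stability guarantee]\label{thm:pred}
The output of Algorithm~\ref{alg:main} is always stable. Under \eqref{eq:burn},
\[
\E\,R(\hat a,a)\lesssim\frac\kappa M\log\Bigl(1+\frac L{\kappa T}\Bigr).
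\]
\end{theorem}

\begin{proof}
The output is either $1$ or the Yule--Walker polynomial of a positive definite
Toeplitz matrix. It is stable by (K1).

Step 4 never increases the loss. Indeed, if $\|\hat a^{(L)}\|_2>2M^2$, then
\[
R(\hat a^{(L)},a)\ge\frac{(2M^2-\kappa)^2}{\kappa^2}\ge\kappa^2\ge R(1,a).
\]
Step 4 also ensures that $R(\hat a,a)\le9M^6$ for every data set.

Put $H=\hat\Gamma-\Gamma$. For $L_0\le j<n$ put $e=\hat a^{(j)}-a\in\cE_j$. Both
$\Gamma(a,v)$ and $\hat\Gamma(\hat a^{(j)},v)$ vanish for $v\in\cE_j$, so
\begin{equation}\label{eq:normal}
\hat\Gamma(e,v)=-H(a,v)\qquad(v\in\cE_j).
\end{equation}
Take $j=L$ and $v=e$. On the event of Theorem~\ref{thm:cov} we get
$\frac12\|e\|_f^2\le|H(a,e)|$. With $v_k$ as in Proposition~\ref{prop:sharp}, it
follows that
\[
R(\hat a,a)\le\|e\|_f^2\le4\sum_{k=1}^LH(a,v_k)^2 .
\]
Condition on a value of $W_J$ with $\Gamma\preceq W_J\preceq6\Gamma$. By
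Lemmas~\ref{lem:noise}(a) and~\ref{lem:basic}(c), the conditional mean of the
right side is at most $CM^{-1}\sum_kq_f(a,v_k)$. Proposition~\ref{prop:sharp}(b)
bounds this by the claimed rate. The complementary event contributes at most
$9M^6e^{-8\ell}\le1/(nM)$, which is also at most a constant times that rate.
\end{proof}

\subsection{Lag selection}\label{sec:lagsel}

\begin{theorem}[Lag recovery]\label{thm:lag}
Assume \eqref{eq:burn}. With probability at least $1-2e^{-8\ell}$, we have
$|\hat a^{(j)}_j-a_j|\le t_j$ for all $j$ with $\max\{L_0,1\}\le j<n$, where
$a_j=0$ for $j>L_0$. On this event $\hat L_0\le L_0$, with equality if
$|a_{L_0}|>2t_{L_0}$.
\end{theorem}

\begin{proof}
Fix $j$. Let $v\in\cE_j$ represent the last coefficient, so that $\Gamma(u,v)=u_j$
for $u\in\cE_j$. Then $\|v\|_f^{-2}$ is the error variance of the best linear
predictor of order $j-1$, which is at least $\sigma^2=1$. Thus $\|v\|_f\le1$.

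Work on the event of Theorem~\ref{thm:cov}. Since $\|a\|_f=1$, equations
\eqref{eq:good} and \eqref{eq:normal} give $\|e\|_f\le2\eta$. They also give
\[
e_j=\Gamma(e,v)=-H(a,v)-H(e,v),\qquad|H(e,v)|\le2\eta^2\lesssim\kappa\ell^6/M .
\]
Given $W_J$ with $\Gamma\preceq W_J\preceq6\Gamma$, the variable $H(a,v)$ has
variance at most $C/(M(n-j))$. This follows from Lemmas~\ref{lem:noise}(a)
and~\ref{lem:basic}(c) and Proposition~\ref{prop:sharp}(a). Apply (K4) with
$t=9\ell$ and take a union bound over $j$.
\end{proof}

The first term of $t_j$ is necessary up to the factor $\ell$. Indeed, the
two-point example in Appendix~\ref{app:lower} shows that lag $L_0$ with
coefficient $c/\sqrt{M(n-L_0)}$ cannot be reliably distinguished from white noise.

\subsection{Lower bound}

The following bound holds for all lengths and all margins. Its proof is in
Appendix~\ref{app:lower}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
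For $\kappa\ge2$ and arbitrary lengths with $D\ge1$,
\[
\cR\ \gtrsim\ \min\Bigl\{\sum_{j=1}^L\frac1{D+N_j/\kappa},\
\frac\kappa{\log^3(2L)}\Bigr\}.
\]
\end{theorem}

The hard processes are close to the seasonal model $1-\beta z^L$ with
$1-\beta\asymp1/\kappa$. Any $L$ consecutive values look like white noise, but the
next value is nearly determined by them. An error in an autocorrelation therefore
costs $\kappa$ times its square in relative prediction error.

\subsection{Series of arbitrary lengths}\label{sec:lengths}

\begin{proof}[Proof of Theorem~\ref{thm:lengths}]
Since $D+N_j/\kappa\le2N_j$, the lower bound follows from Theorem~\ref{thm:lower}.
The constraint in \eqref{eq:sdp} forces $\tilde\gamma_0\ge0$, and the matrix
$\tilde\Gamma=(\tilde\gamma_{j-k})$ is positive definite if $\tilde\gamma_0>0$. So
$\tilde a$ is stable by (K1).

Let $\gamma=(\gamma_j)_{|j|\le L}$ be the true autocovariances, and let $\Gamma$
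now denote their Toeplitz matrix. We have
$\kappa^{-2}\gamma_0\le f\le\kappa^2\gamma_0$. Hence $\gamma$ is feasible in
\eqref{eq:sdp}, and $\|\tilde\gamma-\gamma\|_2\le\|\hat\gamma-\gamma\|_2$. The
estimator $\hat\gamma_j$ is unbiased. It is a quadratic form in the data whose
matrix has squared Frobenius norm at most $1/N_j$. Its variance is thus at most
$2\kappa^4\gamma_0^2/N_j$, and
\begin{equation}\label{eq:gam}
\E\|\tilde\gamma-\gamma\|_2^2\lesssim\kappa^4\gamma_0^2\sum_{j=1}^L\frac1{N_j}.
\end{equation}

Suppose that $\tilde\gamma_0\ge\gamma_0/2$. The vector $(\tilde\Gamma-\Gamma)a$ is
a truncation of the convolution of $\tilde\gamma-\gamma$ with $a$, so its norm is
at most $\alpha_+\|\tilde\gamma-\gamma\|_2$. The analogue of \eqref{eq:normal}
gives $\|\tilde a-a\|_2\le2\kappa^2\alpha_+\|\tilde\gamma-\gamma\|_2/\gamma_0$.
Therefore
\begin{equation}\label{eq:simple}
R(\tilde a,a)\le\alpha_-^{-2}\|\tilde a-a\|_2^2
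\lesssim\kappa^6\|\tilde\gamma-\gamma\|_2^2/\gamma_0^2 .
\end{equation}
Suppose instead that $\tilde\gamma_0<\gamma_0/2$, so that
$\|\tilde\gamma-\gamma\|_2\ge\gamma_0/2$. The inequality
$\tilde\Gamma(\tilde a,\tilde a)\le\t\tilde\gamma_0$ and the constraint give
$\|\tilde a\|_2\le\kappa$, which is also true when $\tilde a=1$. Hence
$R(\tilde a,a)\le4\kappa^4$, and the final bound in \eqref{eq:simple} holds again.
Now use \eqref{eq:gam}.
\end{proof}

\section{Algorithmic Aspects}\label{sec:alg}

Let $E_j$ be the $n\times n$ matrix with ones at distance $j$ from the diagonal
and zeros elsewhere. The solution of \eqref{eq:wls} is $\sum_kg_kE_k$, where
\[
\sum_{k=0}^{n-1}\tr(W^{-1}E_jW^{-1}E_k)\,g_k=\tr(W^{-1}E_jW^{-1}S),
\qquad0\le j<n .
\]
This is a positive definite linear system. Each $E_j$ has at most $2n$ nonzero
entries, so the system can be formed and solved in $O(n^4)$ arithmetic
operations. One Levinson--Durbin recursion then gives all the $\hat a^{(j)}$. The
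total cost of Algorithm~\ref{alg:main} is $O(Mn^2+n^4\ell)$ operations. The sample
covariance matrices, which are singular when $M<n$, are never inverted. The
program \eqref{eq:sdp} is a semidefinite program with $L+1$ unknowns.

\section{Conclusion}\label{sec:concl}

For independent series of equal length from one Gaussian autoregression, and
under condition \eqref{eq:burn}, we have found the minimax prediction error up to
absolute constants. The number of post-samples is the right measure of
information when $\kappa T\gtrsim L$. When $\kappa T\ll L$, the first $L$ values of
the series reduce the effective number of parameters from $L$ to about
$\kappa T\log(L/(\kappa T))$. Convex programs attain this rate and always return a
stable model.

Three limitations remain. First, we have not optimized the power of the logarithm
in \eqref{eq:burn}, and we make no claim of sharpness when the number of series is
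below a small power of $\log L$. Second, for unequal lengths our upper and lower
bounds have different powers of $\kappa$. Third, the gain comes from pooling. It
does not apply to the other scenario of \citet{CLS}, in which each series has its
own coefficients.

\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Put $y_k=W^{-1/2}x^k$ for $k\le M'$. These vectors are independent and Gaussian,
with covariance $\Sigma\preceq I$. Since $\Pi_W$ is an orthogonal projection that
fixes $\Gamma$,
\[
Z:=W^{-1/2}HW^{-1/2}
=\frac1{M'}\sum_k\sum_i\bigl(y_k^\top B_iy_k-\tr(B_i\Sigma)\bigr)B_i .
\]

(a) The variable $H(u,v)$ is the centred average of $y_k^\top By_k$, where
$B=\sum_iH_i(u,v)B_i$. We have $\|B\|_F^2=q_W(u,v)$, and each term has variance
$2\|\Sigma^{1/2}B\Sigma^{1/2}\|_F^2\le2\|B\|_F^2$.

(b) Write $\nu=\nu(W)$ and $\|Z\|_{(t)}=(\E\|Z\|_\op^t)^{1/t}$. Add independent
$N(0,I-\Sigma)$ vectors to the $y_k$. The conditional mean of the new $Z$, given
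the old vectors, is the old $Z$. By Jensen's inequality we may thus assume that
$\Sigma=I$.

Let $y_k'$ be independent copies of the $y_k$. We have
$y^\top By-y'^\top By'=(y+y')^\top B(y-y')$ for symmetric $B$. Jensen's inequality
and rotation invariance give
\[
\|Z\|_{(t)}\le\frac2{M'}\Bigl\|\sum_{k,i}(y_k^\top B_iy_k')B_i\Bigr\|_{(t)} .
\]
Given $y'$, this sum is a Gaussian series in the entries $y_{k,r}$, with the
symmetric coefficients $A_{k,r}=\sum_i(B_iy_k')_rB_i$. Stack the $A_{k,r}$ into an
$M'n^2\times n$ matrix $Y$, so that $\sum A_{k,r}^2=Y^\top Y$. By (K3),
$\|Z\|_{(t)}\lesssim\sqrt t\,\|Y\|_{(t)}/M'$.

The matrix $Y$ is itself a Gaussian series in the entries $y'_{k,s}$. With
$\mathbf e_k$ denoting coordinate vectors, its coefficients are
$F_{k,s}=\mathbf e_k\otimes\sum_i(B_i\mathbf e_s)\otimes B_i$. Since the $B_i$ are
orthonormal,
\[
\sum_{k,s}F_{k,s}^\top F_{k,s}=M'\sum_iB_i^2,\qquad
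\sum_{k,s}F_{k,s}F_{k,s}^\top=I\otimes\Bigl(\sum_iB_i\otimes B_i\Bigr)^2 .
\]
The inequality $\pm2B_i\otimes B_i\preceq B_i^2\otimes I+I\otimes B_i^2$ shows that
$\|\sum_iB_i\otimes B_i\|_\op\le\nu$. A second use of (K3) gives
$\|Y\|_{(t)}\lesssim\sqrt t\,(\sqrt{M'\nu}+\nu)$. As $\nu\le M'$, we obtain
$\|Z\|_{(t)}\lesssim t\sqrt{\nu/M'}$. Markov's inequality completes the proof.
\qed

\section{Proof of Lemma~\ref{lem:thick}}\label{app:thick}

Put $d=n-1\ge L$. For a polynomial $u$ of degree at most $d$, write
$u^*(z)=z^d\overline{u(1/\bar z)}$ in this appendix. Then $|u^*|=|u|$ on the
circle. If $u$ has no zero in the closed disk, the maximum principle gives
$|u^*|\le|u|$ there. In particular, $\Theta=a^*/a$ is analytic on the closed disk
and has modulus one on the circle. Also $G_f(\lambda)=|a(\lambda)|^{-2}$.

\medskip\noindent\emph{Part (a).}
For complex $\xi$ with $|\xi|<\alpha_-$, the polynomial $a-\xi$ has no zero in the
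closed disk. Hence $|a^*(\lambda)-\bar\xi\lambda^d|\le|a(\lambda)-\xi|$. Let $\xi$
tend to $\alpha_-a(\lambda)/|a(\lambda)|$. We obtain
$|a^*(\lambda)|\le|a(\lambda)|-\alpha_-(1-|\lambda|^d)$. Since $\delta\ge1/n$ and
$d\ge n/2$,
\begin{equation}\label{eq:AD}
1-|\Theta(\lambda)|\ge\frac{1-|\lambda|^d}{\kappa}\ge\frac{1-e^{-1/2}}\kappa .
\end{equation}
Consider the Christoffel--Darboux polynomial
\[
p=\frac{a-\overline{\Theta(\lambda)}\,a^*}{1-\bar\lambda z}.
\]
The numerator vanishes at $1/\bar\lambda$, so $p\in\cP_{n-1}$. Poisson's formula
gives $\int|1-\overline{\Theta(\lambda)}\Theta|^2P_\lambda=1-|\Theta(\lambda)|^2$.
Thus
\[
\|p\|_f^2=\frac{1-|\Theta(\lambda)|^2}{1-|\lambda|^2},\qquad
p(\lambda)=a(\lambda)\,\frac{1-|\Theta(\lambda)|^2}{1-|\lambda|^2}.
\]
By \eqref{eq:AD}, $\|p\|_f^2/|p(\lambda)|^2\lesssim\kappa\,\delta\,G_f(\lambda)$.

\medskip\noindent\emph{Part (b).}
Put $w=f+s$, so that $G_w(\lambda)\ge\max\{s,|a(\lambda)|^{-2}\}$.

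Suppose first that $s\alpha_+^2\le\kappa$. We need a polynomial whose unweighted
norm is controlled as well. Put
\[
b=a-\frac{za'}d,\qquad F=\frac ba .
\]
Direct differentiation gives $b^*=z(a^*)'/d$. Write $a=\prod_i(1-\rho_iz)$ with
$|\rho_i|<1$. Each term $-\rho_iz/(1-\rho_iz)$ of $za'/a$ has real part at most
$\frac12$ on the closed disk, so $\re F\ge\frac12$ there. Bernstein's inequality
gives $|b|\le2\alpha_+$ and $|F|\le1+\kappa$.

The harmonic function $\log|a|$ has oscillation at most $\log\kappa$. The
interior gradient estimate gives $|a'(\lambda)/a(\lambda)|\lesssim(\log\kappa)/\delta$,
and Cauchy's estimate gives $|\Theta'(\lambda)|\le1/\delta$. Recall that
$a^*=a\Theta$ and $\delta\ge C_2\log(2\kappa)/n$. For large enough $C_2$ we get
\[
|b^*(\lambda)|\le\tfrac14|a(\lambda)|,\qquad|F(\lambda)|\le2 .
\]
Now use $|F|^2=2(\re F)^2-\re(F^2)$ and the positivity of $\re F$:
\begin{equation}\label{eq:F}
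\int|F|^2P_\lambda\le2(1+\kappa)\re F(\lambda)+|F(\lambda)|^2\lesssim\kappa .
\end{equation}

Put $\xi=\overline{a^*(\lambda)/b(\lambda)}$ and $y=a-\xi b^*$. Then
$y(1/\bar\lambda)=0$, so $p=y/(1-\bar\lambda z)$ lies in $\cP_{n-1}$. We have
$|\xi|=|\Theta(\lambda)/F(\lambda)|\le2$, and hence
$|y(\lambda)|\ge|a(\lambda)|/2$. On the circle, $|y|\le|a|(1+2|F|)$ and
$|y|\le5\alpha_+$. With \eqref{eq:F}, it follows that
\[
\frac{\|p\|_w^2}{|p(\lambda)|^2}
=\frac{1-|\lambda|^2}{|y(\lambda)|^2}\int|y|^2(f+s)P_\lambda
\lesssim\frac{\delta\,(\kappa+s\alpha_+^2)}{|a(\lambda)|^2}
\lesssim\kappa\,\delta\,G_w(\lambda).
\]

Suppose finally that $s\alpha_+^2>\kappa$. Then
$f\le\kappa^2/\alpha_+^2<\kappa s$, so $\sup w\le(1+\kappa)\inf w$. Take
$p=\sum_{j<d}\bar\lambda^jz^j$. It satisfies $\|p\|_2^2=p(\lambda)\gtrsim1/\delta$,
and therefore
\[
\frac{\|p\|_w^2}{|p(\lambda)|^2}\lesssim\delta\sup w
\le\frac{\sup w}{\inf w}\,\delta\,G_w(\lambda).
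\]
This completes the proof.
\qed

\section{Proof of Proposition~\ref{prop:uniform}}\label{app:uniform}

Put $w=f+s$ and $\ell_0=\log(2n\kappa)$. Then $\Gamma(w)=\Gamma+sI$ and
$\sup w\le\kappa^2\inf w$. Fix $u$ with $\|u\|_w=1$. By Lemma~\ref{lem:basic}(b),
we must bound the trace of $q_w(u,\cdot)$. Every eigenvalue is at most $1$, so we
may assume that $n\ge4C_2\ell_0$. Choose a negative power of two $\delta_0$ with
\[
C_2\ell_0/n\le\delta_0\le2C_2\ell_0/n\le\tfrac12 .
\]
Consider the dyadic arcs of lengths $\frac12,\frac14,\dots,\delta_0$. There are
$O(\ell_0)$ levels. By Lemma~\ref{lem:thick}(b), $w$ is $C\kappa$-thick at all the
points $\lambda_I$. By \eqref{eq:sums}, the numbers $\mu_I=\int g_I^2|u|^2w$ of any
one level have sum at most $C$.

\medskip\noindent\emph{An adapted partition.}
Fix $1\le\tau\le n$. Start from the two half circles, and bisect an arc $I$
whenever $\delta_I>\delta_0$ and $\mu_I>1/\tau$. At most $C\tau$ arcs are bisected
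on each level, so the final partition $\cI$ has $O(\tau\ell_0)$ arcs. Each of them
has $\mu_I\le1/\tau$ or $\delta_I=\delta_0$. By \eqref{eq:sums} and the
Cauchy--Schwarz inequality,
\[
\Bigl(\sum_{I\in\cI}\mu_I^{1/2}g_I^3\Bigr)^2\lesssim\frac{\ell_0^2}\tau+\varphi,
\qquad\varphi=\sum_{\delta_I=\delta_0}\mu_Ig_I^3 ,
\]
where the last sum runs over all arcs of the finest level. Lemma~\ref{lem:local}
gives a subspace of codimension $O(\tau\ell_0)$ on which
\begin{equation}\label{eq:adapt}
q_w(u,v)\lesssim\frac{\kappa\ell_0^2}\tau\|v\|_w^2+\kappa\int|v|^2\varphi\,w .
\end{equation}

\noindent\emph{The finest level.}
By \eqref{eq:sums}, $\sum_{\delta_{I'}=\delta_0}\sup_{I'}\varphi\le C$. Hence
$\varphi\le C$, and at most $C\tau$ arcs $I'$ of the finest level have
$\sup_{I'}\varphi>1/\tau$. Require in addition that $v$ vanishes to order
$r=\lceil C_3\ell_0\rceil$ at the midpoints of these arcs. This adds
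$O(\tau\ell_0)$ linear conditions. On these arcs, Taylor's formula along a chord
and Bernstein's inequality give
\[
|v|\le\frac{(\pi n\delta_0)^r}{r!}\|v\|_\infty\le2^{-r}\|v\|_\infty ,
\]
provided that the absolute constant $C_3$ is large enough. Moreover
$\|v\|_\infty^2\le n\|v\|_2^2\le n\|v\|_w^2/\inf w$. Therefore
\[
\int|v|^2\varphi\,w\le\Bigl(\frac1\tau+C4^{-r}n\kappa^2\Bigr)\|v\|_w^2
\lesssim\frac{\|v\|_w^2}\tau .
\]

By \eqref{eq:adapt}, $q_w(u,v)\lesssim(\kappa\ell_0^2/\tau)\|v\|_w^2$ on a subspace
of codimension $O(\tau\ell_0)$. The min--max principle shows that the $k$th
largest eigenvalue is $O(\kappa\ell_0^3/k)$. For $k=O(\ell_0)$ this follows from
the trivial bound. Summing over $k\le n$ gives $O(\kappa\ell_0^4)$.
\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\cJ=\{j:L/2<j<L\}$. The terms $1/(D+N_j/\kappa)$ are nondecreasing in $j$, so
\[
\sum_{j=1}^L\frac1{D+N_j/\kappa}\le\frac2D+2\rho,\qquad
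\rho=\sum_{j\in\cJ}\frac1{D+N_j/\kappa}.
\]
It suffices to prove that $\cR\gtrsim1/D$ and, for $L\ge3$, that
$\cR\gtrsim\min\{\rho,\kappa/\log^3(2L)\}$.

\medskip\noindent\emph{Step 1: two points.}
Take $(a,\sigma^2)=(1-tz^L,1-t^2)$ and $(a,\sigma^2)=(1,1)$, with
$t=1/(3\sqrt D)$. Both polynomials lie in $\cA_L(2)$. Under both models, any $L$
consecutive values are independent standard normal variables. Hence
$R(\hat a,a)\ge\|\hat a-a\|_2^2$ in both cases. By the chain rule, the
Kullback--Leibler divergence of the first law of the data from the second is
$-\frac D2\log(1-t^2)\le\frac19$. Le Cam's two-point argument gives
$\cR\gtrsim t^2\asymp1/D$.

\medskip\noindent\emph{Step 2: a family of processes.}
We parametrize by autocovariances. Identify $\theta\in\mathbb R^{\cJ}$ with the
polynomial $\sum_{j\in\cJ}\theta_jz^j$, and put $h_\theta=2\re\theta$ on the
circle. Let $A_\theta$ be the $L\times L$ Toeplitz matrix with symbol $h_\theta$.
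Thus $A_\theta u$ is the truncation of $h_\theta u$ to the degrees $0,\dots,L-1$.
Call $\theta$ \emph{admissible} if
\[
\|h_\theta\|_\infty\le\epsilon_0/\log(2L),
\]
where $\epsilon_0$ is a sufficiently small absolute constant. By (K2), $A_\theta$
then has norm $O(\epsilon_0)$ on $\cP_L$, both for $\|\cdot\|_2$ and for
$\|\cdot\|_\infty$.

Put $\Gamma_\theta=I+A_\theta$ and $y_\theta=\Gamma_\theta^{-1}1$, where $1$ is the
constant polynomial. The Neumann series gives
$\|y_\theta-1\|_\infty=O(\epsilon_0)$. The Yule--Walker polynomial of order $L-1$ of
$\Gamma_\theta$ is $p_\theta=y_\theta/y_\theta(0)$, and the minimal value is
$1/y_\theta(0)$. Define
\[
\beta=\frac{\kappa-2}{\kappa+2},\qquad
a_\theta(z)=p_\theta(z)-\beta z^Lp_\theta(1/z),\qquad
\sigma_\theta^2=\frac{1-\beta^2}{y_\theta(0)}\asymp\frac1\kappa .
\]
By (K1), $a_\theta$ is stable, and under $(a_\theta,\sigma_\theta^2)$ any $L$
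consecutive values have covariance $\Gamma_\theta$. On the circle,
\[
(1-\beta)|p_\theta|\le|a_\theta|\le(1+\beta)|p_\theta| .
\]
Since $(1+\beta)/(1-\beta)=\kappa/2$ and $|p_\theta|=1+O(\epsilon_0)$, we have
$a_\theta\in\cA_L(\kappa)$. For $\hat a\in1+\cE_L$, the polynomial
$u=(\hat a-a_\theta)/z$ lies in $\cP_L$, so
\begin{equation}\label{eq:loss}
R(\hat a,a_\theta)=\sigma_\theta^{-2}\,\Gamma_\theta(u,u)
\asymp\kappa\|\hat a-a_\theta\|_2^2 .
\end{equation}

\noindent\emph{Step 3: distances and divergences.}
Let $\theta,\theta'$ be admissible and put $\Delta=\theta-\theta'$. Then
$y_\theta-y_{\theta'}=-\Gamma_\theta^{-1}A_\Delta y_{\theta'}$. We have
$A_\Delta1=\Delta$ and
\[
\|A_\Delta(y_{\theta'}-1)\|_2\le\sqrt2\,\|\Delta\|_2\,\|y_{\theta'}-1\|_\infty .
\]
Hence $y_\theta-y_{\theta'}=-\Delta+O(\epsilon_0\|\Delta\|_2)$ in Euclidean norm.
As $\Delta$ has no constant term,
$y_\theta(0)-y_{\theta'}(0)=O(\epsilon_0\|\Delta\|_2)$. It follows that
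$p_\theta-p_{\theta'}=-\Delta+O(\epsilon_0\|\Delta\|_2)$. The coefficients of
$\Delta(z)$ and of $z^L\Delta(1/z)$ have disjoint supports. Therefore
\begin{equation}\label{eq:bilip}
\|a_\theta-a_{\theta'}\|_2\asymp\|\Delta\|_2,\qquad
\sigma_\theta^2/\sigma_{\theta'}^2=1+O(\|\Delta\|_2).
\end{equation}

We bound the divergence by the chain rule. The eigenvalues of $\Gamma_\theta$ and
$\Gamma_{\theta'}$ lie in $[\frac12,\frac32]$. So the first $\min\{n_m,L\}$ values
of series $m$ contribute at most a constant times the squared Frobenius distance
of their covariance matrices. This is at most $C\sum_j(n_m-j)_+\Delta_j^2$. By
\eqref{eq:loss} and \eqref{eq:bilip}, each later value contributes
\[
O\bigl(R(a_{\theta'},a_\theta)+(\sigma_\theta^2/\sigma_{\theta'}^2-1)^2\bigr)
=O(\kappa\|\Delta\|_2^2).
\]
For the laws $\mathbb P_\theta$ of the whole data set we obtain
\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\lesssim
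\sum_{j\in\cJ}(N_j+\kappa D)\,\Delta_j^2 .
\end{equation}

\noindent\emph{Step 4: Assouad's argument on the admissible vertices.}
Put $\omega_j^2=\chi/(N_j+\kappa D)$. Here $\chi$ is the largest number with
$\chi\le c_0$ and $\|\omega\|_2^2\le c_0/\log^3(2L)$, for a sufficiently small
absolute constant $c_0$. Then
\[
\kappa\|\omega\|_2^2=c_0\min\{\rho,\kappa/\log^3(2L)\}.
\]
Consider the cube $\prod_{j\in\cJ}\{\pm\omega_j\}$. By the Salem--Zygmund bound in
(K2), at least half of its vertices satisfy
$\|h_\theta\|_\infty\le\epsilon_0/(2\log(2L))$. Changing one sign changes
$h_\theta$ by at most $4\|\omega\|_2$. So these vertices and all their neighbours
are admissible. For each $j$, at least half of the edges in direction $j$
therefore have two admissible ends. By \eqref{eq:KL} and Pinsker's inequality, the
laws at the two ends of such an edge have total variation distance at most
$\frac12$.

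Given an estimator $\hat a$, let $\hat\theta$ be an admissible vertex that
minimizes $\|\hat a-a_{\hat\theta}\|_2$. By \eqref{eq:loss} and \eqref{eq:bilip},
$R(\hat a,a_\theta)\gtrsim\kappa\|\hat\theta-\theta\|_2^2$ for every admissible
vertex $\theta$. On each of the edges above, the two probabilities of
$\hat\theta_j\ne\theta_j$ add up to at least $\frac12$. Averaging over the
admissible vertices gives
\[
\max_{\theta\ \mathrm{admissible}}\E_\theta R(\hat a,a_\theta)
\gtrsim\kappa\sum_{j\in\cJ}\omega_j^2 ,
\]
which is the required bound.
\qed

\section{Some known results used in the proofs}

\begin{itemize}
\item[(K1)] \emph{Levinson--Durbin recursion}
\citep[Chapters 5 and 8]{BD}. The Yule--Walker polynomials of a positive definite
Toeplitz matrix are stable. Let $G\in\cT_L$ be positive definite, let $p$ be its
Yule--Walker polynomial of order $L-1$, and let $-1<\beta<1$. Then
$p(z)-\beta z^Lp(1/z)$ is stable. The stationary autoregression with this
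polynomial and innovation variance $(1-\beta^2)G(p,p)$ has $G$ as the covariance
matrix of $L$ consecutive values.

\item[(K2)] \emph{Trigonometric polynomials} \citep{Zyg,Kah}. Bernstein's
inequality states that $\|u'\|_\infty\le(\deg u)\|u\|_\infty$. Truncation of a
Fourier series to $L$ consecutive degrees has norm $O(\log(2L))$ on $L^\infty$. For
real $\omega_j$ and independent uniform signs $\xi_j$, the Salem--Zygmund bound
$\|\sum_{j\le L}\xi_j\omega_jz^j\|_\infty\le C\sqrt{\log(2L)}\,\|\omega\|_2$ holds
with probability at least $\frac12$.

\item[(K3)] \emph{Matrix Gaussian series} \citep[Section 4]{Tropp}. Let $A_k$ be
$d_1\times d_2$ matrices, let $\xi_k$ be independent standard normal variables,
and put $v=\max\{\|\sum A_k^\top A_k\|_\op,\|\sum A_kA_k^\top\|_\op\}$. Then
$\mathbb P(\|\sum\xi_kA_k\|_\op\ge r)\le(d_1+d_2)e^{-r^2/(2v)}$. By integration,
for $t\ge1$,
\[
\Bigl(\E\Bigl\|\sum\xi_kA_k\Bigr\|_\op^t\Bigr)^{1/t}
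\lesssim\sqrt{(t+\log(d_1+d_2))\,v}.
\]

\item[(K4)] \emph{Gaussian quadratic forms} \citep[Section 6.2]{Ver}. A centred
quadratic form in a centred Gaussian vector, with variance $v$, exceeds
$Ct\sqrt v$ in modulus with probability at most $e^{-t}$, for every $t\ge1$.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[Anderson(1973)]{And}
Anderson, T. W. (1973). Asymptotically efficient estimation of covariance
matrices with linear structure. \emph{Ann. Statist.} 1, 135--141.

\bibitem[Aziz and Dawood(1988)]{AD}
Aziz, A. and Dawood, Q. M. (1988). Inequalities for a polynomial and its
derivative. \emph{J. Approx. Theory} 54, 306--313.

\bibitem[Basu and Michailidis(2015)]{BM}
Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse
high-dimensional time series models. \emph{Ann. Statist.} 43, 1535--1567.

\bibitem[Brockwell and Davis(1991)]{BD}
Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods},
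2nd ed. Springer.

\bibitem[Burg et al.(1982)]{BLW}
Burg, J. P., Luenberger, D. G. and Wenger, D. L. (1982). Estimation of structured
covariance matrices. \emph{Proc. IEEE} 70, 963--974.

\bibitem[Chakraborty et al.(2023)]{CLS}
Chakraborty, S., Lederer, J. and von Sachs, R. (2023). Lag selection and
estimation of stable parameters for multiple autoregressive processes through
convex programming. arXiv:2303.02114.

\bibitem[Eldar et al.(2020)]{ELMM}
Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz
covariance estimation. In \emph{Proc. SODA 2020}.

\bibitem[Fuhrmann(1991)]{Fuh}
Fuhrmann, D. R. (1991). Application of Toeplitz covariance estimation to adaptive
beamforming and detection. \emph{IEEE Trans. Signal Process.} 39, 2194--2198.

\bibitem[Kahane(1985)]{Kah}
Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge
University Press.

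\bibitem[Kamath et al.(2019)]{KLSU}
Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning
high-dimensional distributions. In \emph{Proc. COLT 2019}.

\bibitem[Kapralov et al.(2014)]{KLMMS}
Kapralov, M., Lee, Y. T., Musco, C., Musco, C. and Sidford, A. (2014). Single pass
spectral sparsification in dynamic streams. In \emph{Proc. FOCS 2014}.

\bibitem[Kazemipour et al.(2016)]{Kaz}
Kazemipour, A., Miran, S., Pal, P., Babadi, B. and Wu, M. (2016). Sampling
requirements for stable autoregressive estimation. arXiv:1605.01436.

\bibitem[Nardi and Rinaldo(2011)]{NR}
Nardi, Y. and Rinaldo, A. (2011). Autoregressive process modeling via the Lasso
procedure. \emph{J. Multivariate Anal.} 102, 528--549.

\bibitem[Nicholson et al.(2020)]{Nich}
Nicholson, W. B., Wilms, I., Bien, J. and Matteson, D. S. (2020). High dimensional
forecasting via interpretable vector autoregression. \emph{J. Mach. Learn. Res.}
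21.

\bibitem[Ottersten et al.(1998)]{OSR}
Ottersten, B., Stoica, P. and Roy, R. (1998). Covariance matching estimation
techniques for array signal processing applications. \emph{Digital Signal
Process.} 8, 185--210.

\bibitem[Sarason(2007)]{Sar}
Sarason, D. (2007). Algebraic properties of truncated Toeplitz operators.
\emph{Oper. Matrices} 1, 491--526.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.} 12, 389--434.

\bibitem[Tu et al.(2024)]{TFS}
Tu, S., Frostig, R. and Soltanolkotabi, M. (2024). Learning from many
trajectories. \emph{J. Mach. Learn. Res.} 25.

\bibitem[Vershynin(2018)]{Ver}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University
Press.

\bibitem[Y\"uksel et al.(2024)]{YEF}
Y\"uksel, O. K., Even, M. and Flammarion, N. (2024). Long-context linear system
identification. arXiv:2410.05690.

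\bibitem[Zygmund(2002)]{Zyg}
Zygmund, A. (2002). \emph{Trigonometric Series}, 3rd ed. Cambridge University
Press.

\end{thebibliography}

\end{document}
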